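# The Number of Regressions Needed for Best Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise regression, Markov chain Monte Carlo and the gradient methods of Yin et al. (2020) all search for the best subset by fitting candidate models and comparing their residual sums of squares. This paper determines how many fits such a search needs. Consider a Gaussian design with $n$ samples, $p$ covariates and at most $S$ active covariates, each of standardized strength at least $\mu$. Up to logarithmic factors, the optimal number of fits is
$$S+\frac pn+\frac p{\mu^2}.$$
A median version of the U2G gradient attains this rate and returns the exact minimizer of the $L_0$-regularized objective. It can use polynomially fewer fits than there are covariates. The lower bound holds for every adaptive randomized algorithm that sees each fit to polylogarithmically many bits. It rests on a result of independent interest: detecting a mean shift of size $t$ in one coordinate of a $p$-dimensional Gaussian vector takes $\tilde\Omega(p/t^4)$ adaptive quadratic measurements.

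## 1 Introduction

Given a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$, best subset selection solves
$$\min_{\beta\in\mathbb R^p}\ \|y-X\beta\|^2+\lambda\|\beta\|_0. \tag{1}$$
Let $R(Z)$ be the residual sum of squares of the regression on the covariates in $Z$. Problem (1) amounts to minimizing the set function $f(Z)=R(Z)+\lambda|Z|$, and many methods use the data only through evaluations of this function.

Yin et al. (2020) replace $Z$ by a random set with independent inclusions and minimize $\mathbb E f(Z)$ by stochastic gradient descent. They single out the number of function evaluations as the cost to reduce. Their U2G estimator produces a full gradient from two evaluations, whereas one step of stepwise regression takes about $p$. A cheap step need not give a cheap search, however, since each coordinate of the gradient receives noise from all the others. Their convergence theorem averages over both the data and the estimator, so it does not count evaluations. It leaves open whether random subsets can beat a scan of the covariates, and how far any method could go.

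This paper answers both questions. With a constant signal-to-noise ratio and coefficients of comparable size, the optimal number of fits is as follows, up to logarithmic factors.

| Sample size | Optimal number of fits |
|---|---|
| $n\approx S$ | $p$ |
| $S\le n\le\min\{S^2,\sqrt{pS}\}$ | $pS^2/n^2$ |
| $S^2\le n\le p/S$ | $p/n$ |
| $n\ge\max\{p/S,\sqrt{pS}\}$ | $S$ |

Near the statistical threshold, no choice of estimator, step size or momentum avoids a nearly linear number of fits. With more samples, gradient estimates from random subsets give polynomial savings, and no other search does substantially better.

**Related work.** U2G coincides with DisARM (Dong et al., 2020). Andriyash et al. (2018) note the variance caused by sharing evaluations across coordinates, and Kunes et al. (2023) and Sornwanee (2026) propose other estimators. These works concern the cost of a single step.

For a whole search, forward selection uses about $Sp$ fits, and its stochastic version uses $O(p\log(1/\epsilon))$ for an approximate solution (Khanna et al., 2017). The mixing time bound of Yang et al. (2016) is also at least linear in $p$. Zhou et al. (2014) select features by group testing under a separability assumption on the score. Our upper bound combines U2G with the median idea of Charikar et al. (2002) and with forward and backward steps as in Zhang (2011) and Zhu et al. (2020).

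The main technical contribution is the lower bound. Bounds for adaptive *linear* measurements are known (Arias-Castro et al., 2013; Price and Woodruff, 2013), as is a nearly linear query bound for submodular maximization (Peng and Rubinstein, 2025). A regression fit is a nonlinear measurement, and nonlinearity can matter greatly: $O(\log p)$ adaptive continuous measurements recover any vector to arbitrary accuracy (Krieg et al., 2024). Bounds for randomized algebraic decision trees (Grigoriev et al., 1996) concern exact problems, with no gap between the alternatives. To our knowledge, Theorem 3 is the first nearly tight detection bound for adaptive quadratic measurements.

**Organization.** Section 2 formulates the problem and states the main theorem. Section 3 gives the algorithm, Section 4 the lower bound, and Section 5 a discussion. Proofs are in the supplementary material.

**Notation.** $P_Z$ is the projection onto the span of the columns $X_Z$, and $\Pi_V$ is the projection onto a subspace $V$. Binary vectors are identified with their supports. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Constants $c,C$ depend at most on the parameter $\kappa$ below, and $o(1)$ refers to $p\to\infty$.

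## 2 Formulation of the Search Problem

The data follow
$$y=X\beta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),\quad\sigma>0,$$
where the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\epsilon$. The model class consists of all such laws for which the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and the active set $\mathcal A=\operatorname{supp}\beta^*$ satisfies
$$|\mathcal A|\le S,\qquad n(\beta_j^*)^2\ge\mu\operatorname{var}(y_1)\quad (j\in\mathcal A).$$
With $S$ comparable coefficients and a constant signal-to-noise ratio, $\mu\asymp n/S$.

**Definition 1 (Fits).** A *$b$-bit fit* of a set $Z$ returns a number within $2^{-b}$ of $R(Z)/R(\emptyset)$. Accuracy is not required if the fit is numerically singular, meaning that $X_Z$, with columns scaled to unit norm, has a singular value below $2^{-b}$.

Let $N^*$ be the least $N$ for which some adaptive randomized algorithm makes at most $N$ fits and outputs $\mathcal A$ with probability at least $2/3$. This must hold for every law in the class and every admissible way of answering. Computation between fits is free.

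**Theorem 1 (Number of fits).** *For every $\kappa\ge1$ there is $C$ such that the following holds. If $p\ge C$, $n\le p$, $C\log^2p\le\mu\le n/(2S)$ and $b\ge3\log_2p$, then*
$$\frac1{Cb^{26}}\Big(S+\frac pn+\frac p{\mu^2}\Big)\ \le\ N^*\ \le\ C\Big(S+\frac pn+\frac p{\mu^2}\Big)\log^4p .$$
*The lower bound already holds for $\Sigma=I$, equal nonzero coefficients and $|\mathcal A|\in\{S-1,S\}$.*

**Remark 1.** The two bounds agree up to a factor $p^{o(1)}$ whenever $b=p^{o(1)}$. Fits may therefore be superpolynomially accurate, far below the effect of any active covariate. The obstacle is the chance correlation of the inactive covariates with $y$.

## 3 A Median Gradient Method

Given inclusion probabilities $\pi$ and a uniform vector $u\in[0,1]^p$, U2G evaluates the antithetic pair $z=\mathbf 1_{[u<\pi]}$ and $\tilde z=\mathbf 1_{[u>1-\pi]}$. Applied to $R$, its $j$th coordinate is a negative multiple of
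$$[R(z)-R(\tilde z)]\,(\tilde z_j-z_j). \tag{2}$$
Given $K$ independent pairs, let $\hat g_j$ be the median of (2) over the pairs with $z_j\ne\tilde z_j$, or zero if there are none. The median discards the few pairs that contain some other strong covariate.

**Algorithm 1.** Set $\omega=4\kappa^2$, $\lambda=c_0\mu R(\emptyset)/n$ and
$$T_0=\lceil C_1\log p\rceil,\qquad k=\Big\lceil C_2\Big(S\log^2p+\frac pn+\frac p{\mu^2}\Big)\Big\rceil,\qquad K=\lceil C_2k\log p\rceil .$$
Start from $Z=\emptyset$ and repeat the following $T_0$ times.

1. Set $\pi_j=1$ on $Z$ and $\pi_j=1/k$ elsewhere. Compute $\hat g_j$ for $j\notin Z$ from $K$ fresh pairs.
2. Among the indices with $\hat g_j\ge4\omega\lambda$, take the $S$ with the largest values, or all of them if there are fewer. Add them to $Z$ to form $Z^+$.
3. Delete from $Z$ every $j$ with $R(Z\setminus j)-R(Z)\le\lambda/(2\omega)$ to form $Z^-$.
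4. Replace $Z$ by whichever of $Z,Z^+,Z^-$ has the smallest value of $f$.

Only the ratios $R(Z)/R(\emptyset)$ are needed. The constants $c_0,C_1,C_2$ are chosen in this order, before the constant of Theorem 1. The next lemma holds on one fixed data set, uniformly over the current subset.

**Lemma 1.** *Assume the conditions of Theorem 1 and normalize $\operatorname{var}(y_1)=1$. With probability $1-O(1/p)$ over the data, the following holds for every $Z$ with $|Z|\le T_0S$. There is $\gamma\in[1/2,1]$ such that, with probability at least $1-p^{-2}$ over the pairs, all $j\notin Z$ satisfy*
$$\big|\hat g_j-\gamma\,[R(Z)-R(Z\cup j)]\big|\le C\Big(1+\sqrt{p/k}+\frac{n\|\beta^*_{\mathcal A\setminus Z}\|^2}{k}\Big).$$
*The constant $C$ here does not depend on $C_1$ or $C_2$.*

**Theorem 2.** *Under the conditions of Theorem 1, with probability $1-O(1/p)$, the set $\mathcal A$ is the unique global minimizer of $f$ and Algorithm 1 outputs it. The algorithm runs in polynomial time and makes $O(k\log^2p)$ fits.*

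A random block of $m=p/k$ inactive covariates changes $R$ by an amount that fluctuates on the scale $\sqrt m$. An active covariate changes it by about $\mu$. Blocks can thus have about $\mu^2$ covariates, provided they are smaller than $n$ and rarely contain an active covariate. These three constraints give the three terms of Theorem 1.

## 4 Optimality Among All Adaptive Methods

After a rotation of the samples, a fit is determined by two polynomials of degree at most two in a single row of the design. One extra active covariate shifts one entry of that row by about $\sqrt\mu$. This leads to the following testing problem.

Let $x\sim\mathcal N(0,I_p)$ under $\mathbb P_0$, and $x\sim\mathcal N(te_j,I_p)$ under $\mathbb P_j$. An algorithm adaptively chooses
$$F_k(x)=\tfrac12x^\top A_kx+b_k^\top x,\qquad A_k=A_k^\top,\quad\|A_k\|_F\le1,\quad\|b_k\|\le1,$$
for $k=1,\dots,Q$. It observes $q_k=F_k(x)+\varepsilon\zeta_k$, where the $\zeta_k$ are independent standard Gaussians.

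**Theorem 3 (Adaptive quadratic measurements).** *Let $t\ge1$, $0<\varepsilon\le1/2$ and $L=\log(p/\varepsilon)$. If $Qt^4L^{26}\le p$, then the laws of the algorithm's transcript under $\mathbb P_0$ and under $p^{-1}\sum_j\mathbb P_j$ have total variation distance $o(1)$, uniformly over algorithms and parameters.*

The proof raises $x_j$ by about $t$ and adjusts the other coordinates so that no answer changes. The difficulty is that an adaptive algorithm might steer toward a system of quadratics that is nearly singular at the true $x$, where no small adjustment exists. We show that all such singularities can be removed by fixing $x$ along $\tilde O(Q)$ directions. The directions are located with noisy copies of $x$, so their choice is unaffected by the later adjustment.

**Remark 2.** Three ingredients have precedents. Removing low-rank parts of quadratic forms follows regularity lemmas for polynomials (Green and Tao, 2009). Charging fixed directions to the information in a transcript resembles the argument of Göös et al. (2016). Controlling the reuse of a sample by description length comes from adaptive data analysis (Dwork et al., 2015).

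## 5 Discussion

Theorem 1 determines, up to logarithmic factors, the number of function evaluations needed for best subset selection on well-conditioned Gaussian designs. Evaluating random subsets in antithetic pairs attains this number.

The result has three limitations. First, the lower bound concerns methods that compare values of the criterion. It does not apply to methods that read whole vectors such as $X^\top y$. Second, the upper bound uses medians and moves directly between subsets, and we do not claim the same rate for the averaged, small-step method of Yin et al. Third, the powers of $b$ and $\log p$ are not optimized, and the lower bound does not cover infinite precision.

# Supplementary Material

## A Auxiliary Lemmas

Let $g$ be a standard Gaussian vector. The *width* of a set $\mathcal T$ is $\mathbb E\sup_{a\in\mathcal T}\langle a,g\rangle$. Besides standard Gaussian concentration, chi-square and singular value bounds, we use three known facts.

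**Lemma 2** (Ledoux and Talagrand, 1991, Section 3.3; Tropp, 2015, Theorem 4.1.1).

*(a) A set of width at most $w$ has a Euclidean $\rho$-net of size at most $\exp(Cw^2/\rho^2)$.*

*(b) For a seminorm $\|\cdot\|_*$, the Euclidean unit ball has a $\rho$-net in $\|\cdot\|_*$ of size at most $2\exp(C(\mathbb E\|g\|_*)^2/\rho^2)$.*

*(c) If $M=\sum_ig_iM_i$ is a $d_1\times d_2$ matrix with $\|\mathbb EMM^\top\|\le v$ and $\|\mathbb EM^\top M\|\le v$, then $\mathbb E\|M\|\le\sqrt{2v\log(d_1+d_2)}$.*

The next lemma converts a large supremum into one large coordinate that has a short description.

**Lemma 3 (Witnesses).** *Let $L\ge\log p\ge1$. Suppose that $0\in\mathcal T\subset\mathbb R^p$, that all elements of $\mathcal T$ have norm at most $\rho$, and that $\mathcal T$ has width at most $w$, where $w\ge\rho$. For each level $h=4^iw^2/\rho^2$, $1\le i\le\lceil\log_4p\rceil$, there is a set $\mathcal U_h$ of at most $e^{Ch}$ unit vectors in $\operatorname{span}\mathcal T$ with the following property. If*
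$$\|v\|\le2\sqrt p\quad\text{and}\quad\sup_{a\in\mathcal T}\langle a,v\rangle>CwL^2,$$
*then some $e\in\mathcal U_h$, for some $h$, satisfies $\langle e,v\rangle\ge L\sqrt h$.*

We call any $e\in\mathcal U_h$ satisfying the last inequality a *witness for $v$ at level $h$*.

*Proof.* Take nets of radius $w/\sqrt h=2^{-i}\rho$ from Lemma 2(a), and use $\{0\}$ for $i=0$. Write $a\in\mathcal T$ as the sum of the increments between its successive approximations, plus a remainder of norm at most $w/\sqrt p$. The increment at level $h$ has norm at most $3w/\sqrt h$. Let $\mathcal U_h$ be the set of directions of these increments. If there is no witness, then $\langle a,v\rangle\le3wL\lceil\log_4p\rceil+2w$. ∎

For a finite family of vectors $(a_j)$, let $\|(a_j)\|$ be the operator norm of the matrix with columns $a_j$.

**Lemma 4.** *If all $a_j$ lie in a subspace $W$, then*
$$\sum_j\langle a_j,v\rangle^2\le\|(a_j)\|^2\|\Pi_Wv\|^2,\qquad\sum_j\|a_j\|^2\le\|(a_j)\|^2\dim W.$$
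*Also, $\|(a_j\otimes b_j)\|\le\|(a_j)\|\max_j\|b_j\|$.*

*Proof.* The first two claims follow from the singular value decomposition. For the third, $\|\sum_jc_ja_jb_j^\top\|_F\le\|(a_j)\|(\sum_jc_j^2\|b_j\|^2)^{1/2}$. ∎

**Lemma 5 (Adaptive coordinates).** *Choose orthonormal vectors $v_1,\dots,v_p$ so that each $v_i$ is a measurable function of $\langle v_1,x\rangle,\dots,\langle v_{i-1},x\rangle$. Then $x\mapsto(\langle v_i,x\rangle)_i$ is a bijection that preserves Lebesgue measure and every centered isotropic Gaussian law.*

*Proof.* The $v_i$, and hence $x$, can be reconstructed from the coordinates. Gaussian invariance follows by induction and rotation invariance. The map preserves the norm, and therefore the Gaussian density, so it also preserves Lebesgue measure. ∎

The same induction applies when several independent Gaussian vectors are read along common directions.

## B Proofs

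### B.1 Proof of Lemma 1

Put $S'=(T_0+1)S$ and $m=p/k$. The assumptions make both $n$ and $k$ large multiples of $S'\log p$, and give $m\le n/C_2$. By a union bound, the following event has probability $1-O(1/p)$.

> **(G)** For every $Z$ with $|Z|\le S'$, every linear combination of $y$ and the columns of $X_Z$ has squared norm within a factor 2 of its expectation.

Fix such a $Z$, and write
$$n'=n-|Z|,\qquad\sigma_Z^2=\operatorname{var}(y_1\mid X_{1,Z}),\qquad e_Z=1-\frac{\sigma^2}{\sigma_Z^2},\qquad\gamma_Z=1-\frac{p-|Z|}{kn'}.$$
Let $B$ contain each index outside $Z$ independently with probability $1/k$. We first show that, with probability $1-O(1/p)$ over the data, all these $Z$ satisfy
$$\mathbb P_B\Big(\Big|\frac{R(Z\cup B)}{R(Z)}-\gamma_Z\Big|\le C\tau_Z\Big)\ge0.94,\qquad\tau_Z=\frac{1+\sqrt m}n+\frac{e_Z}k. \tag{3}$$

**A single block.** Condition on $X_Z$ and project it out. The response becomes $\sigma_Z\xi$ with $\xi\sim\mathcal N(0,I_{n'})$, and the remaining columns become $\xi\vartheta^\top+X'$. Here $X'$ is independent of $\xi$, and its rows have covariance $\Sigma'=\Sigma_{\cdot|Z}-\vartheta\vartheta^\top$, where
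$$\vartheta=\Sigma_{\cdot|Z}\beta^*_{-Z}/\sigma_Z,\qquad\|\vartheta\|^2\le\kappa e_Z.$$
Condition on $\xi$. By (G), it suffices to treat $\|\xi\|^2\le2n$. Rotate $\xi$ onto the first axis, and let $a$ be the first row of the remaining columns and $\tilde X$ their other rows. Then
$$\frac{R(Z\cup B)}{R(Z)}=\frac1{1+\Psi_B},\qquad\Psi_B=a_B^\top(\tilde X_B^\top\tilde X_B)^{-1}a_B.$$

Call $B$ regular if $\big||B|-\mathbb E|B|\big|\le C(1+\sqrt m)$ and $\|\vartheta_B\|^2\le Ce_Z/k$. This has probability at least $0.99$. For regular $B$ we have $|B|\le n/4$ and $\Sigma'_{BB}\succeq I/(2\kappa)$. By Hotelling's identity, $\Psi_B$ is a ratio of independent variables $\chi^2_{|B|}(\nu)/\chi^2_{n'-|B|}$, with noncentrality $\nu\le Cne_Z/k$. Hence, with probability at least $0.99$ over $X'_B$,
$$|(1+\Psi_B)^{-1}-\gamma_Z|\le C\tau_Z,\qquad\sigma_{\min}(\tilde X_B)\ge c\sqrt n,\qquad\|a_B\|\le C\sqrt n. \tag{4}$$

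Under (4), a perturbation of $X'_B$ of Frobenius norm at most one changes the pseudoinverse of $\tilde X_B$ by $O(1/n)$. It therefore changes $\sqrt{\Psi_B}$ by $O(n^{-1/2})$ and $\Psi_B$ by $O(\tau_Z)$. So (4) persists under the perturbation, with different constants.

**All subsets at once.** Let $d_B$ be the distance from $X'_B$ to the set where (4) holds, truncated at one. The function $\mathbb E_B[d_B\mathbf 1_{B\text{ regular}}]$ of $X'$ has mean at most $0.01$. It is $k^{-1/2}$-Lipschitz, because $\mathbb E_B\|H_B\|_F\le\|H\|_F/\sqrt k$ for every matrix $H$. By Gaussian concentration it exceeds $0.05$ with probability at most $e^{-ck}$. A union bound over $Z$ proves (3).

By (G) and (4), the fits counted in (3) have normalized singular values at least $c/\sqrt p$, so they are answered accurately.

**The median.** Given $z_j\ne\tilde z_j$, one member of the pair is $Z\cup j\cup B$, with $B$ as in (3) for the set $Z\cup j$. The other is $Z\cup B'$, with $B'$ as in (3) for $Z$, conditioned on $j\notin B'$. Note that $|\gamma_{Z\cup j}-\gamma_Z|\le C/n$ and $e_{Z\cup j}\le e_Z$. Thus, with conditional probability at least $0.8$, the quantity (2) is within $C\tau_ZR(Z)$ of $\gamma_Z[R(Z)-R(Z\cup j)]$.

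By (G), $R(Z)\le2n\sigma_Z^2\le2n$ and $e_ZR(Z)\le2\kappa n\|\beta^*_{\mathcal A\setminus Z}\|^2$, which gives the stated error. Each pair has $z_j\ne\tilde z_j$ with probability $2/k$. Chernoff's inequality and a union bound over $j$ finish the proof. ∎

### B.2 Proof of Theorem 2

Normalize $\operatorname{var}(y_1)=1$. Work on (G) and on the events of Lemma 1 in all rounds. Then $c_0\mu/2\le\lambda\le2c_0\mu$. Rounding changes each accurate value of $R$ by at most $2p^{-2}$, which is negligible in every inequality below.

By (G), Gram matrices of at most $S'$ columns have eigenvalues in $[n/(2\kappa),2\kappa n]$, as do their Schur complements. Consequently, the change in $R$ from adding a set of covariates is within a factor $\omega$ of the sum of the changes from adding them singly. The same holds for deletions.

For a set $Z$, put
$$d_-=|\mathcal A\setminus Z|,\quad d_+=|Z\setminus\mathcal A|,\quad M=n\|\beta^*_{\mathcal A\setminus Z}\|^2\ge\mu d_-,\quad\mathcal D=M+\lambda d_+.$$
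There are at most $p^d$ sets with $d_-+d_+=d$. So with probability $1-O(1/p)$, all $Z$ satisfy
$$\nu:=\|(P_{Z\cup\mathcal A}-P_{Z\cap\mathcal A})\epsilon\|^2\le C(d_-+d_+)\log p=o(1)\mathcal D.$$
For $|Z|\le T_0S$, separating signal from noise gives
$$\frac M{4\kappa}-\nu\le R(Z)-R(Z\cup\mathcal A)\le4\kappa M+2\nu, \tag{5}$$
$$R(Z\cap\mathcal A)-R(Z)\le4\kappa M+2\nu. \tag{6}$$
For every $Z$, we also have $0\le R(\mathcal A)-R(Z\cup\mathcal A)\le\nu$. Since $\lambda d_-\le2c_0M$, a small $c_0$ gives
$$\frac{\mathcal D}{16\kappa}\le f(Z)-f(\mathcal A)\le5\kappa\mathcal D\qquad(|Z|\le T_0S). \tag{7}$$
If $|Z|>T_0S$, then $d_+\ge2d_-$, and $f(Z)-f(\mathcal A)\ge\lambda(d_+-d_-)-\nu>0$. Thus $\mathcal A$ is the unique global minimizer.

We now show that each round lowers $f$ by at least $c\mathcal D$.

**Case 1: $M\le\lambda d_+/(40\kappa\omega^2)$.** By (6), the single deletion costs over $Z\setminus\mathcal A$ sum to at most $\lambda d_+/(8\omega)$. Step 3 therefore deletes at least $d_+/2$ covariates. It raises $R$ by at most $\lambda/2$ per deleted covariate, so $f(Z)-f(Z^-)\ge\lambda d_+/4\ge c\mathcal D$.

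**Case 2: $M>\lambda d_+/(40\kappa\omega^2)$.** Now $\mathcal D\le CM$ and $\nu=o(M)$. For large $C_2$, the error in Lemma 1 is at most $\lambda+CM/k$. Let $I=Z^+\setminus Z$. Since $S/k=o(1)$,
$$f(Z)-f(Z^+)\ge\sum_{j\in I}\Big(\frac{\hat g_j-\lambda}{\omega}-\lambda\Big)-o(M)\ge\frac1{2\omega}\sum_{j\in I}\hat g_j-o(M).$$
By the choice of $I$ and by (5),
$$\sum_{j\in I}\hat g_j\ge\sum_{j\in\mathcal A\setminus Z}(\hat g_j-4\omega\lambda)\ge\frac M{8\kappa\omega}-5\omega\lambda d_--o(M).$$
For small $c_0$, this gives $f(Z)-f(Z^+)\ge c\mathcal D$.

By (7), the gap $f(Z)-f(\mathcal A)$ shrinks by a constant factor in each round. It starts below $2n$ and is at least $c\lambda$ unless $Z=\mathcal A$. Hence $T_0$ rounds suffice. Each round uses at most $2K+S'+3$ fits. ∎

### B.3 Proof of Theorem 3

Fix the algorithm's internal randomness. Let $F^q$ be the vector of queries it issues when the answers are $q$. Given $x$, the answers have density $\varphi_\varepsilon(q-F^q(x))$, where $\varphi_s$ denotes the density of $\mathcal N(0,s^2I)$. Set
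$$\theta=\frac1{256\sqrt L},\qquad\eta=L^{-12},\qquad\delta=L^{-5},\qquad T=\lceil L\rceil+2.$$

Steps 1 to 4 take place under $\mathbb P_0$. For independent standard Gaussians $g_1,\dots,g_T$, define the noisy copies $u_l=x+\delta g_l$. Write $u=u_1$ and
$$w_l=\frac{u_l-u_{l+1}}{\sqrt2\,\delta}=\frac{g_l-g_{l+1}}{\sqrt2}.$$
With probability $1-o(1)$, the vectors $u$ and $w_l$ all have norm at most $2\sqrt p$, and $\|\zeta\|^2\le QL$ and $\|q\|_\infty\le2p$.

The density of $q$ is at most $(\varepsilon\sqrt{2\pi})^{-Q}$. Integrating over the box $\|q\|_\infty\le2p$ gives a transfer principle. For events $\mathcal E_q$ depending on $(x,u_1,\dots,u_T)$,
$$\mathbb P_0(\mathcal E_q\text{ occurs for the actual }q)\le o(1)+e^{2QL}\sup_{q\text{ fixed}}\mathbb P_0(\mathcal E_q). \tag{8}$$

#### Step 1: The freezing procedure

Fix $q$. The procedure knows the copies $u_l$ and maintains a subspace $V$, initially $\mathbb R^p$. To *freeze* a nonzero vector $e\in V$ is to read $\langle e,x\rangle$ and replace $V$ by $V\cap e^\perp$. The procedure has no other access to $x$. Subspaces are frozen one basis vector at a time. Nets and ties are resolved by fixed measurable rules.

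For $c\in\mathbb R^Q$, write $F_c=\sum_kc_kF_k$, let $A_c$ be its Hessian, and put
$$\|c\|_V^2=\|\Pi_VA_c\Pi_V\|_F^2+\varepsilon^2\|c\|^2.$$
The procedure keeps a basis $c^1,\dots,c^Q$ of $\mathbb R^Q$, symmetric matrices $B_1,\dots,B_Q$, and a growing list of symmetric matrices $M_i$. Write
$$c(\alpha)=\sum_k\alpha_kc^k,\qquad B_\alpha=\sum_k\alpha_kB_k,\qquad\bar B_\alpha=\Pi_VB_\alpha\Pi_V.$$
It maintains three invariants, each of which survives when $V$ shrinks.

- **(I1)** $\|c(\alpha)\|_V\le\|\alpha\|$ for all $\alpha$.
- **(I2)** $\Pi_V\nabla F_{c(\alpha)}(x')=\Pi_VB_\alpha x'$ for all $x'\in x+V$.
- **(I3)** $B_k=\sum_iO_{ki}M_i$ with $OO^\top=I$, and $\Pi_V(\sum_iM_i^2)\Pi_V\preceq\eta I$.

By (I2), $\bar B_\alpha=\Pi_VA_{c(\alpha)}\Pi_V$. The invariants therefore imply
$$\|\bar B_\alpha\|_F\le\|\alpha\|,\qquad\sum_k\|B_kz\|^2\le\eta\|z\|^2\ \ (z\in V),\qquad\|\bar B_\alpha\|\le\sqrt\eta\,\|\alpha\|. \tag{9}$$

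To *install* an index $k$, do the following.

1. Put $M=\Pi_VA_{c^k}\Pi_V$. While $\Pi_V(\sum_iM_i^2+M^2)\Pi_V$ has an eigenvalue above $\eta$, freeze a corresponding eigenvector.
2. Replace $M$ by $\Pi_VM\Pi_V$, append it to the list, and set $B_k=M$.
3. Freeze $\Pi_V(\nabla F_{c^k}(x)-Mx)$ if it is nonzero. This vector depends only on $\Pi_{V^\perp}x$.

Installation gives (I2) for the index $k$. It preserves (I3), since $(\Pi_VM\Pi_V)^2\preceq\Pi_VM^2\Pi_V$ and the new row of $O$ is a new coordinate vector.

Start with $c^k=e_k/(2\sqrt Q)$, which satisfies (I1), and install every index. Then repeatedly apply the first applicable rule below, until none applies.

**Rescale.** This rule applies if $\|c(\alpha)\|_V<1/2$ for some unit $\alpha$. Take a minimizing $\alpha$, and rotate $(c^k)$ and $(B_k)$ by a common orthogonal matrix so that $\alpha=e_1$. Double $c^1$ and install index 1. Since $e_1$ is an eigenvector of the quadratic form $\|c(\cdot)\|_V^2$, (I1) is preserved.

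**Repair.** Put $\hat x=\Pi_{V^\perp}x+\Pi_Vu$. This rule applies if some unit $\alpha$ satisfies
$$\|\bar B_\alpha\|_F\ge1/4,\qquad\|\Pi_VB_\alpha\hat x\|\le\theta. \tag{10}$$
Throughout this rule, $V$ denotes the subspace at its start.

By comparison with the harmonic series, there is an $r$ for which $\bar B_\alpha$ has $r$ singular values of size at least $1/(8\sqrt{rL})$. By (9), $r\ge L^{11}/64$. Put $\rho=L^{-3}/\sqrt r$.

Lemma 2(c) gives $\mathbb E\|\bar B_g\|\le2\sqrt{\eta L}$. By Lemma 2(b), the unit ball has a $\rho$-net of size $\exp(CL^{-5}r)$ in the seminorm $\alpha\mapsto\|\bar B_\alpha\|$. Choose a net point $\alpha'$ within $\rho$ of $\alpha$, and put $B'=\bar B_{\alpha'}$.

Let $E$ be spanned by the $r$ eigenvectors of $B'$ with the largest absolute eigenvalues. These absolute eigenvalues are at least $1/(16\sqrt{rL})$. Let $\Gamma$ be the matrix with columns $\Pi_EB_k\Pi_{V^\perp}x$. Let $E'\subset E$ be spanned by the eigenvectors of $\Gamma\Gamma^\top$ on $E$ with eigenvalue at most $\theta^2$, and put $E''=B'E'\subset E$.

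Freeze $E$, and assign the step to the first of the following cases that holds.

- **(a)** $\|\Gamma\|_F^2>\theta^2r/2$. If this fails, then $\dim E''=\dim E'\ge r/2$.
- **(b)** $\|\Pi_Eu\|^2\ge16r$ or $\|\Pi_{E''}u\|^2\le r/16$.
- **(c)** Neither (a) nor (b) holds.

In case (c), one more vector is frozen. Take the unit $z\in E'$ for which $B'z$ is a positive multiple of $\Pi_{E''}u$. Then $\langle B'z,u\rangle\ge1/(64\sqrt L)=4\theta$. With $V'=V\cap E^\perp$,
$$\langle z,B_\alpha\hat x\rangle=\langle z,\Gamma\alpha\rangle+\langle B'z,u\rangle+\langle\bar B_{\alpha-\alpha'}z,\Pi_Eu\rangle+\langle\bar B_{\alpha-\alpha'}z,\Pi_{V'}u\rangle.$$
The left side and the first term on the right have absolute value at most $\theta$. The third term has absolute value at most $4\rho\sqrt r\le\theta$. Hence $\sup_{a\in\mathcal T'}\langle a,u\rangle\ge\theta$, where
$$\mathcal T'=\{\Pi_{V'}\bar B_\gamma z:\ \|\gamma\|\le2,\ \|\bar B_\gamma z\|\le\rho\}.$$
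By (9), this set has width at most $2\sqrt\eta\le L^{-3}$. Apply Lemma 3 with $w=L^{-3}$. Since $CwL^2<\theta$ for large $p$, there is a witness for $u$ at a level $h\ge r$ whenever $\|u\|\le2\sqrt p$. Freeze it. If there is none, the procedure aborts, an event of probability $o(1)$ that we exclude from now on.

**Check $l$**, for $l=1,\dots,T-1$ in this order. Define
$$\|v\|_*=\max_{\|\alpha\|\le1}\|\bar B_\alpha v\|.$$
This is the support function of $\{\bar B_\alpha z:\|\alpha\|,\|z\|\le1\}$. By (9) and Lemma 2(c), that set has radius at most one and width at most $2\sqrt L$. Apply Lemma 3 with these parameters. The rule applies if $w_l$ has a witness, and it freezes one. All levels here satisfy $h\ge L$.

Each Rescale step doubles $|\det(c^1,\dots,c^Q)|$. This determinant starts at $(2\sqrt Q)^{-Q}$ and is at most $\varepsilon^{-Q}$ by (I1). There are therefore at most $2QL$ Rescale steps. Every other step lowers $\dim V$, so the procedure stops within $3p$ steps.

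#### Step 2: Few directions are frozen

Let $D=\dim V^\perp$ at termination. We show that, with probability $1-o(1)$,
$$D\le7QL^{13}. \tag{11}$$

Let $r_a,r_b,r_c$ be the sums of $r$ over the Repair steps of each case, and let $r_*=r_a+r_b+r_c$. Let $H_0$ be the sum of the witness levels in case (c). Let $H_l$ be the corresponding sum for Check $l$, and put $H=\sum_{l\ge0}H_l$. Note that $r_c\le H_0$.

There are at most $3QL$ installations. Each adds at most one to the trace of $\Pi_V(\sum_iM_i^2)\Pi_V$, counting the tentative matrix $M$. Each eigenvector frozen during an installation removes more than $\eta$ from this trace. Hence
$$D\le6QL^{13}+r_*+H. \tag{12}$$

**Case (a).** Number the frozen directions in order. For a dyadic interval $I$ of indices, let $x_I$ be the projection of $x$ onto the corresponding directions. By (I3), at a Repair step with current subspace $V$,
$$\|\Gamma\|_F^2\le\sum_i\|\Pi_EM_i\Pi_{V^\perp}x\|^2.$$
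The matrix $M_i$ annihilates the directions frozen before it was appended. Those frozen since then form an interval, which is a disjoint union of $O(L)$ dyadic intervals.

The spaces $E$ of different steps are orthogonal. Cauchy–Schwarz therefore gives, with $V$ now the final subspace,
$$\sum_{\text{Repair steps}}\|\Gamma\|_F^2\le CL\sum_I\ \sum_{i\text{ appended before }I}\|M_ix_I\|^2\le CL\eta\sum_I\|x_I\|^2\le CL^2\eta\|\Pi_{V^\perp}x\|^2.$$
The middle inequality is (I3), applied when the last matrix in the inner sum was appended. It follows that
$$r_a\le CL^{-9}\|\Pi_{V^\perp}x\|^2. \tag{13}$$

**The other steps.** Define the *record* of a run as the ordered list of its Repair and Check steps. Each entry gives the rule and, as applicable, the value of $r$, the index of $\alpha'$ in its net, the case, and the level and index of the witness. The bounds on the net sizes, together with $r\ge L^{11}/64$ and $h\ge L$, give
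$$\sum_{\text{records}}e^{-\ell}\le1\qquad\text{for}\qquad\ell=C(1+L^{-5}r_*+H). \tag{14}$$

Fix $q$ and a record, and replay the procedure by following the record. The replay uses only the coordinates of $x$ and $u$ along directions already frozen. Indeed, Rescale steps are determined by the current state. The spaces $E,E',E''$ are determined before $E$ is read. The set $\mathcal T'$ is determined once $\Pi_Eu$ is read, and it does not involve $\alpha$. If the record cannot be followed, the replay stops.

By Lemma 5, the newly read coordinates in a replay are fresh Gaussians. A recorded case (b) thus has conditional probability at most $e^{-cr}$. A recorded witness has conditional probability at most $e^{-L^2h/4}$.

Multiply these bounds along the replay, take a union bound over records using (14), and apply (8). With probability $1-o(1)$,
$$r_b+L^2H\le C(\ell+QL). \tag{15}$$
In the same way, the identity $\mathbb Ee^{g^2/4}=\sqrt2$ for a standard Gaussian scalar gives
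$$\|\Pi_{V^\perp}x\|^2\le C(D+\ell+QL). \tag{16}$$

Combining (12) to (16) with $r_c\le H$ yields
$$r_*+L^2H\le C(QL^4+L^{-5}r_*+H).$$
For large $p$, the last two terms are absorbed by the left side. Then $r_*+H\le CQL^4$, and (12) gives (11).

#### Step 3: The final Jacobian is well conditioned

The procedure depends on the copies, so we must show that $u$ still approximates $x$ in the final seminorm $\|\cdot\|_*$. Put $H_{\ge l}=\sum_{i\ge l}H_i$. The witnesses are orthonormal, so $L^2H_l\le\|w_l\|^2\le4p$ for $l\ge1$. Hence $H_{\ge1}\le p$.

For $2\le l\le T-1$, condition on $x,\zeta,g_1,\dots,g_{l-1}$. The whole run is then determined by the positions and record entries of the Check steps with index at least $l-1$. The weights $e^{-CH_{\ge l-1}}$ of these partial records sum to at most 2.

For a fixed partial record, the Check $l$ witnesses are fixed orthonormal vectors, and $w_l$ is still standard Gaussian. A union bound gives, with probability $1-O(e^{-L})$,
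$$L^2H_l\le C(H_{\ge l-1}+L).$$
Summing over the at most $T$ indices from $l$ onward gives $H_{\ge l}\le(H_{\ge l-1}+L)/4$. Therefore
$$H_{\ge T-1}\le p\,4^{-(T-2)}+L/3<L.$$
Every level is at least $L$, so Check $T-1$ is never used.

The final state thus agrees with that of the procedure with Check $T-1$ removed. That procedure is independent of $g_T$, so Markov's inequality gives $\|g_T\|_*\le L$ with probability $1-o(1)$. At termination no $w_l$ has a witness, so $\|w_l\|_*\le CL^{5/2}$ by Lemma 3. Telescoping gives $\|g_1\|_*\le L^4$.

Define two linear maps from $\mathbb R^Q$ to $V\times\mathbb R^Q$ by
$$J\alpha=(\Pi_VB_\alpha x,\ \varepsilon c(\alpha)),\qquad\hat J\alpha=(\Pi_VB_\alpha\hat x,\ \varepsilon c(\alpha)).$$
Since Rescale does not apply, each unit $\alpha$ has $\varepsilon\|c(\alpha)\|\ge1/4$ or $\|\bar B_\alpha\|_F\ge1/4$. Since Repair does not apply either,
$$\sigma_{\min}(\hat J)\ge\theta,\qquad\|J-\hat J\|=\delta\|g_1\|_*\le\theta/2. \tag{17}$$

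Let $G=\hat J(\hat J^\top\hat J)^{-1/2}$, which has orthonormal columns, and put $N=J^\top G$. Using (17) and the identity $J^\top=NG^\top+(J-\hat J)^\top(I-GG^\top)$, we get
$$\|N^{-1}\|\le2/\theta,\qquad\|N^{-1}J^\top\|\le2. \tag{18}$$
For fixed $q$ and fixed copies, the whole run is the same at every point of the final *leaf* $x+V$. In particular, $G$ is constant on the leaf.

#### Step 4: Inserting a spike without changing the answers

Let
$$\Phi(x,\zeta)=\big(F_{c^k}(x)+\varepsilon\langle c^k,\zeta\rangle\big)_{k\le Q}.$$
Since $(c^k)$ is a basis, preserving $\Phi$ preserves all the answers. For $d=(d_x,d_\zeta)\in V\times\mathbb R^Q$, (I2) gives
$$\Phi((x,\zeta)+d)-\Phi(x,\zeta)=J^\top d+\tfrac12\mathcal B(d,d),\qquad\mathcal B(d,d')=(d_x^\top\bar B_kd'_x)_{k\le Q}.$$
By (9), $\mathcal B$ has norm at most one as a linear map on tensors with the Frobenius norm.

Put $a_j=(t\Pi_Ve_j,0)$. A displacement $d_j=a_j+G\Delta_j$ preserves $\Phi$ exactly when
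$$\Delta_j=\psi_j-N^{-1}\mathcal B\big(a_j+\tfrac12G\Delta_j,\ G\Delta_j\big), \tag{19}$$
where $\psi_j=-N^{-1}J^\top a_j-\tfrac12N^{-1}\mathcal B(a_j,a_j)$. By (18) and Lemma 4,
$$\|(\psi_j)\|\le\Lambda:=3t^2/\theta.$$

Call $j$ *good* if $\|\psi_j\|\le1/L$ and $t^2\sum_k\|\bar B_ke_j\|^2\le1/L^2$. We have
$$\sum_j\|\psi_j\|^2\le Q\Lambda^2,\qquad\sum_{j,k}\|\bar B_ke_j\|^2\le Q,$$
so all but $o(p)$ indices are good.

For good $j$, the right side of (19) is $6/(\theta L)$-Lipschitz in $\Delta_j$ on the ball of radius $2/L$, and $6/(\theta L)=o(1)$. Hence (19) has a unique solution in that ball. Applying Lemma 4 to (19), over the good indices, gives
$$\|(\Delta_j)\|\le\Lambda+\frac4{\theta L}\Big(t+\tfrac12\|(\Delta_j)\|\Big).$$
Therefore
$$\|(\Delta_j)\|\le2\Lambda,\qquad\|(d_j)\|\le3\Lambda. \tag{20}$$

#### Step 5: Change of variables

Given the copies $U=(u_1,\dots,u_T)$, the law of $x$ under $\mathbb P_0$ is $\mathcal N(m,\tau^2I)$. Here $m=m(U)$ and $\tau^{-2}=1+T/\delta^2\le2L^{11}$. Adding $te_j$ to $x$ produces the law $\mathbb P_j$. So for every set $\mathcal E$ of transcripts,
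$$\mathbb P_j(\mathcal E)=\mathbb E_U\int_{\mathcal E}\!\int\varphi_\tau(x-m-te_j)\,\varphi_\varepsilon(q-F^q(x))\,dx\,dq. \tag{21}$$
The same formula without $te_j$ gives $\mathbb P_0(\mathcal E)$.

Let $W$ be the sum of $V^\perp$ and the range of the $x$-block of $G$. For fixed $q$ and $U$, this space is spanned by adaptively chosen coordinates of $x$. By (11), Lemma 5, a chi-square bound and (8), with probability $1-o(1)$,
$$\dim W\le8QL^{13},\qquad\|\Pi_W(x-m)\|^2\le C\tau^2QL^{13}. \tag{22}$$

Regard $\zeta=(q-F^q(x))/\varepsilon$ as a function of $(q,x)$. Let $\Omega$ be the event that the procedure does not abort, that (17) and (22) hold, and that $\|\zeta\|^2\le QL$. Then $\mathbb P_0(\Omega)=1-o(1)$.

Fix $q$, $U$ and $j$. On the set of $x$ where $\Omega$ holds and $j$ is good, consider the map $x\mapsto x+(d_j)_x$. It stays in the same leaf, and it sends $\zeta$ to $\zeta+(d_j)_\zeta$.

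**Injectivity.** Two points with the same image lie in the same leaf. Their pairs $(x,\zeta)$ differ by $G\Delta$ with $\|\Delta\|\le4/L$, and they have the same value of $\Phi$. Thus $N\Delta+\frac12\mathcal B(G\Delta,G\Delta)=0$, and (18) forces $\Delta=0$.

**Jacobian.** By Lemma 5, we may change variables leaf by leaf. Put $Y_j=N^{-1}\mathcal B(d_j,G\,\cdot)$. By (9) and the goodness of $j$,
$$\|Y_j\|_F\le6/(\theta L)=o(1).$$
The implicit function theorem shows that $\Delta_j$ is locally smooth in $x$. Differentiating $J^\top d_j+\frac12\mathcal B(d_j,d_j)=0$ along the leaf gives
$$N(I+Y_j)\,\mathrm d\Delta_j=-\mathcal B(d_j,(\mathrm dx,0)).$$
By Sylvester's determinant identity, the Jacobian of the map is $1/\det(I+Y_j)$. Moreover,
$$\log\det(I+Y_j)\le\operatorname{tr}Y_j+\tfrac12\|Y_j\|_F^2.$$
By (9), $\operatorname{tr}Y_j$ is a linear functional of $d_j$ of norm at most $2\sqrt Q/\theta$, and this functional does not depend on $j$.

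**Density.** Put $s_j=-t\Pi_{V^\perp}e_j+(G\Delta_j)_x$. These vectors lie in $W$, and $\|(s_j)\|\le3\Lambda$. The integrand of (21) at the image point, multiplied by the Jacobian, is at least the null integrand at $x$ times $e^{-\mathcal L_j}$, where
$$\mathcal L_j=\frac{|\langle x-m,s_j\rangle|+\|s_j\|^2}{\tau^2}+|\langle\zeta,(d_j)_\zeta\rangle|+|\operatorname{tr}Y_j|+\|\Delta_j\|^2+\|Y_j\|_F^2.$$
The last two terms are $o(1)$. For the others, Lemma 4, (20) and (22) give
$$\sum_{j\text{ good}}\Big(\frac{\langle x-m,s_j\rangle^2}{\tau^4}+\frac{\|s_j\|^2}{\tau^2}+\langle\zeta,(d_j)_\zeta\rangle^2+(\operatorname{tr}Y_j)^2\Big)\le\frac{C\Lambda^2QL^{13}}{\tau^2}\le CQt^4L^{25}\le\frac{Cp}L.$$
On $\Omega$, therefore, all but $o(p)$ indices are good and have $\mathcal L_j=o(1)$.

Restrict (21) to the image of the map and average over $j$. This yields
$$\frac1p\sum_j\mathbb P_j(\mathcal E)\ge\mathbb E_0\Big[\mathbf 1_{\mathcal E}\mathbf 1_\Omega\,\frac1p\sum_{j\text{ good}}e^{-\mathcal L_j}\Big]\ge\mathbb P_0(\mathcal E)-o(1).$$
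The bound is uniform in $\mathcal E$, which proves the theorem. ∎

### B.4 Proof of Theorem 1

The upper bound is Theorem 2. For the lower bound, take $\Sigma=I$, $\operatorname{var}(y_1)=1$, and nonzero coefficients equal to $\beta=\sqrt{\mu/n}$. Put $\sigma^2=1-S\beta^2\ge1/2$. Consider a successful algorithm that makes $N\le p$ fits, since otherwise there is nothing to prove. We treat the three terms separately.

**The term $S$.** Round every answer to a multiple of $2^{-b}$, and let $\mathcal A$ be a uniform set of size $S$. For each value of its internal randomness, the algorithm has at most $(2^b+1)^N$ possible outputs. Hence $(2^b+1)^N\ge\frac23\binom pS$, so $N\ge cS/b$.

**A testing problem.** Fix $\mathcal A_0$ of size $S-1$. Under the null hypothesis, the active set is $\mathcal A_0$ and the noise variance is $v=\sigma^2+\beta^2$. Under alternative $j\notin\mathcal A_0$, the active set is $\mathcal A_0\cup j$ and the noise variance is $\sigma^2$. The algorithm outputs $\mathcal A_0$ with probability at least $2/3$ under the null, and at most $1/3$ under each alternative.

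Put $\xi=y-\beta\sum_{i\in\mathcal A_0}X_i$. The pair $(X_{\mathcal A_0},\xi)$ has the same law under all these hypotheses. Given this pair, the other columns are independent standard Gaussian vectors, except that under alternative $j$,
$$\frac{\sqrt v}{\sigma}X_j\sim\mathcal N\Big(\frac{\beta}{\sigma\sqrt v}\,\xi,\ I\Big). \tag{23}$$
Definition 1 is invariant under rescaling columns, so we may replace $X_j$ by the left side of (23).

**The term $p/n$.** Answer all fits exactly. A fit with at least $n$ covariates returns zero almost surely. The remaining fits involve at most $Nn$ columns. Couple the null with alternative $j$ so that only column $j$ differs. The two runs agree unless the null run uses $j$ in one of these fits. Averaging over $j$ gives $Nn/(p-S+1)\ge1/3$.

**The term $p/\mu^2$.** Rotate the samples so that $\xi$ lies along the first axis. Let $x$ be the first row of the columns outside $\mathcal A_0$, and condition on the rest of the data, whose law is the same under all hypotheses. By (23), $x$ follows the model of Theorem 3 in dimension $p-S+1\ge p/2$, with
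$$t=\frac{\beta\|\xi\|}{\sigma\sqrt v}.$$
With probability $1-o(1)$, we have $1\le t^2\le4\mu$.

Scale $y$ to unit norm, and answer fits with at least $n$ covariates by zero. For any other $Z$, let $(a^\top,y_1)$ be the first row of $(X_Z,y)$, and let $(\tilde X,\tilde y)$ be the remaining rows. Put $\gamma=2^{-4b}$. Let $\tilde\alpha$ minimize $\|\tilde y-\tilde X\alpha\|^2+\gamma\|\alpha\|^2$, with minimum value $\tilde R$. Completing the square gives
$$\min_\alpha\big\{\|y-X_Z\alpha\|^2+\gamma\|\alpha\|^2\big\}=\tilde R+\frac{(y_1-a^\top\tilde\alpha)^2}{1+a^\top(\tilde X^\top\tilde X+\gamma I)^{-1}a}. \tag{24}$$

With probability $1-o(1)$, all column norms lie in $[1,p]$. Then (24) differs from $R(Z)$ by at most $\gamma2^{2b}=2^{-2b}$ for every fit that is not numerically singular.

The right side of (24) is determined by one affine and one quadratic polynomial in $x$. Their coefficients are known and bounded by $2^{Cb}$. After dropping the constant terms and rescaling, they are valid queries in Theorem 3. Take $\varepsilon=2^{-C'b}$ for a large constant $C'$. With probability $1-o(1)$, the noisy answers then determine (24) to within $2^{-2b}$ at all $N$ fits.

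Consider the answering rule that returns this simulated value when it is admissible, and the exact value otherwise. The rule is admissible. Under each hypothesis, it agrees with probability $1-o(1)$ with a procedure that makes $2N$ quadratic measurements, with $L\le Cb$.

The algorithm distinguishes the null from the mixture of alternatives with advantage at least $1/3$. For large $p$, Theorem 3 therefore forces
$$2N(4\mu)^2(Cb)^{26}>p/2.$$
Taking the largest of the three bounds completes the proof. ∎
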